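# Polynomial-Time $\mathcal H$-Consistent and Bayes-Consistent Learning to Defer under Unknown Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for learning to defer that competes with linear scoring functions. For any fixed number of labels and experts and any fixed $\delta>0$, it attains deferral loss $(1+\delta)\,\mathrm{OPT}+\epsilon$ in time polynomial in the dimension and in $1/\epsilon$. The labels, experts and costs are arbitrary, and no margin is assumed. The input distribution is unknown. It may be any mixture of polynomially many subgaussian distributions with arbitrary means and a constant amount of Gaussian or bit-flip noise, or any polynomially bounded reweighting of such a mixture. The algorithm descends a convex, Bayes-consistent surrogate along adaptively constructed features. We prove an $\mathcal H$-consistency bound in which the gradient along these features takes the place of the surrogate estimation error, and we construct the features from unlabeled samples in polynomial time. As a special case, we obtain a polynomial-time approximation scheme for agnostically learning any function of a fixed number of halfspaces under these distributions.

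## 1. Introduction

A predictor deployed next to human specialists or larger models must decide, for each input, who should answer. This is the problem of *learning to defer* (L2D). Since the deferral loss is discontinuous, training usually goes through a surrogate loss.

Two guarantees are sought for such a surrogate. Bayes-consistency concerns minimization over all measurable functions. Realizable $\mathcal H$-consistency concerns the hypothesis set actually used, when it contains a rule of zero loss. Mozannar et al. (2023) left open whether one surrogate can have both, and Mao, Mohri and Zhong (2024) constructed surrogates that do.

Their guarantees apply to global minimizers of non-convex objectives. For linear models, finding a good rule in the class is NP-hard even in the realizable case (Mozannar et al., 2023). The computational problem that motivates surrogates therefore remains: when can a good deferral rule be found efficiently?

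We answer this question for a large nonparametric family of input distributions, with no assumption on the experts. In Section 4.1, we derive a descent method for a convex surrogate. In Section 4.2, we prove a multiplicative $\mathcal H$-consistency bound for it, valid whenever the descent directions come from a suitable dictionary of features. In Section 4.3, we show that such a dictionary can be built in polynomial time, which is the main technical result. Section 4.4 combines the two into an algorithm that is efficient, realizable $\mathcal H$-consistent and Bayes-consistent. In Section 5, we compare the result with known lower bounds.

Related work is reviewed in Section 2 and the setting is described in Section 3. Complete proofs are in the appendices.

## 2. Related work

Joint training of a predictor and a rejector was studied by Cortes, DeSalvo and Mohri (2016), and expert-dependent costs by Madras, Pitassi and Zemel (2018). Mozannar and Sontag (2020) and Verma and Nalisnick (2022) gave Bayes-consistent surrogates. Realizable $\mathcal H$-consistency is due to Long and Servedio (2013), and $\mathcal H$-consistency bounds to Awasthi et al. (2022). Mao, Mohri and Zhong (2024, 2025) obtained these guarantees together, for one expert and then for several. These results do not bound the training time.

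Realizable linear L2D contains the problem of learning an intersection of two halfspaces. Without distributional assumptions, the best known running time for that problem is $2^{O(\sqrt d)}$ (Alman, Patel and Servedio, 2026; Lu, 2026). Faster algorithms are known for noiseless intersections under Gaussian inputs (Vempala, 2010). They do not transfer directly to L2D, because an expert who is correct on an arbitrary set of inputs hides the optimal action on that set.

Polynomial regression learns functions of a few halfspaces on the uniform cube (Klivans, O'Donnell and Servedio, 2004) and under smoothed light-tailed distributions (Kane, Klivans and Meka, 2013; Chandrasekaran et al., 2024). Its degree grows with $1/\epsilon$. The guarantee $(1+\delta)\mathrm{OPT}+\epsilon$ was obtained by Daniely (2015) for one halfspace on the sphere. For one halfspace on the uniform cube, see Chandrasekaran et al. (2026) and arXiv:2612.31815.

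The closest results concern binary classification by functions of a few halfspaces. Diakonikolas, Kane and Ma (2026) obtain $(1+\delta)\mathrm{OPT}+\epsilon$ under log-concave inputs. Diakonikolas, Iakovidis, Kane and Ma (2026) obtain it under inputs that are smooth with respect to the standard Gaussian, in time quasipolynomial in $1/\epsilon$ and in the smoothness parameter. We share their plan of solving a constant-accuracy problem under reweighted distributions. Their algorithms partition the space until moments match those of a reference distribution. Ours has no access to a reference distribution, allows polynomially many overlapping components, and runs in polynomial time.

We borrow several other ideas. The descent scheme is a form of multiaccuracy boosting (Hébert-Johnson et al., 2018; Gopalan et al., 2023). Applying Talagrand's comparison theorem to sum-of-squares relaxations is due to Diakonikolas, Hopkins, Pensia and Tiegel (2025). The entropy argument in Lemma 7 is in the spirit of Impagliazzo, Moore and Russell (2014), and is combined with Stein's identity. The exchange step in Lemma 9 follows the barycentric spanners of Awerbuch and Kleinberg (2004).

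## 3. Preliminaries

### 3.1 Learning to defer: problem setup

There are $n$ labels and $n_e$ experts, giving $K=n+n_e$ actions. An example consists of an input $x\in\mathbb R^d$ and a cost vector $c\in[0,1]^K$, drawn from a distribution $\mathcal D$ with input marginal $\mathcal D_X$. Typically $c_a=1_{a\ne y}$ for a label $a$, while $c_{n+j}$ combines the error and the fee of expert $j$. We allow any conditional law of $c$ given $x$, so experts may be random, correlated, or better informed than the learner. Write $\bar c(x)=\mathbb E[c\mid x]$.

A rule $\mathsf h:\mathbb R^d\to[K]$ has deferral loss
$$\mathcal E_{\rm def}(\mathsf h)=\mathbb E[c_{\mathsf h(x)}].$$

Let $\mathcal H_k$ be the set of rules that are functions of the indicators of $k$ open or closed affine halfspaces. Put $\mathrm{OPT}=\inf_{\mathsf h\in\mathcal H_k}\mathcal E_{\rm def}(\mathsf h)$. With $k=K^2$, this set contains the argmax of any $K$ affine scores, with ties broken in a fixed order. For a suitable constant $k$, it also contains linear predictor–rejector pairs and ReLU networks with a fixed number of units.

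### 3.2 Consistency guarantees

We ask for an algorithm that returns a rule, not necessarily in $\mathcal H_k$, with
$$\mathcal E_{\rm def}\le(1+\delta)\,\mathrm{OPT}+\epsilon. \tag{1}$$
When $\mathrm{OPT}=0$, this is the algorithmic form of realizable $\mathcal H$-consistency. We also ask that the algorithm decrease a Bayes-consistent surrogate, so that it can approach the Bayes risk when $\mathcal H_k$ is misspecified.

### 3.3 Input distributions

A random vector $X$ is *$\sigma$-subgaussian* if $\mathbb E e^{v\cdot(X-\mathbb EX)}\le e^{\sigma^2|v|^2/2}$ for all $v$, where $|\cdot|$ is the Euclidean norm. Fix $R\ge1$.

**Definition (covered distribution).** The law of $x$ is *regular* if $x$ is $R$-subgaussian and is obtained from some random vector $x^\circ$ in one of two ways.

- *Gaussian case:* $x=x^\circ+G/R$, with $G\sim\mathcal N(0,I)$ independent of $x^\circ$.
- *Boolean case:* $x^\circ\in\{\pm1\}^d$, and each coordinate is flipped independently with probability $1/(2R)$.

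A distribution $P$ is *$B$-covered* if $P\le\mu_1+\dots+\mu_B$ for regular probability measures $\mu_i$, all of the same case.

The learner knows only $R$, $B$ and the case. The following distributions are $B$-covered:

- any mixture of $B$ Gaussians with arbitrary weights and means, and covariances between $R^{-2}I$ and $R^2I$;
- any mixture of $B$ product distributions on the cube with coordinate probabilities in $[\frac1{2R},1-\frac1{2R}]$;
- any distribution with density at most $B$ with respect to a regular measure.

Within a component, the coordinates may be dependent, and log-concavity is not required. If $P$ is $B$-covered and $Q\le LP$, then $Q$ is $\lceil L\rceil B$-covered.

## 4. A convex surrogate with adaptive features

### 4.1 Derivation

Let $g:\mathbb R^d\to[0,1]^K$ predict the costs, and let $\mathsf g(x)$ be the first action minimizing $g_a(x)$. We use the convex surrogate
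$$\mathcal E_{\rm sq}(g)=\mathbb E|g(x)-c|^2 .$$
The conditional regret of $\mathsf g$ is at most $\sqrt2\,|g(x)-\bar c(x)|$. Hence, with stars denoting infima over all measurable functions,
$$\mathcal E_{\rm def}(\mathsf g)-\mathcal E^*_{\rm def}\le\sqrt{2\big(\mathcal E_{\rm sq}(g)-\mathcal E^*_{\rm sq}\big)}, \tag{2}$$
and the surrogate is Bayes-consistent for all costs.

To obtain (1), we choose the descent directions carefully. Define
$$m(x)=\min_a g_a(x),\qquad r_a(x)=\frac{m(x)}{g_a(x)}\in[0,1],$$
with $r_a=1$ when $g_a=0$. If $g$ were correct, no rule would have loss below $\mathbb E[m]$. In general, a rule $\mathsf h$ satisfies
$$\mathcal E_{\rm def}(\mathsf h)\ \ge\ \sum_a\mathbb E[1_{\mathsf h=a}\,r_a\bar c_a]\ =\ \mathbb E[m]-\sum_a\mathbb E\big[1_{\mathsf h=a}\,r_a(g_a-\bar c_a)\big]. \tag{3}$$
The residuals $r_a(g_a-\bar c_a)$ are bounded in absolute value by
$$\omega=\epsilon+m+\sum_a r_a\bar c_a .$$
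At a stationary point, $\mathbb E[\omega]$ is of order $\mathbb E[m]+\epsilon$. It therefore suffices to approximate the indicators in (3) to *constant* accuracy under the distribution $P_g\propto\omega\,\mathcal D_X$.

### 4.2 $\mathcal H$-consistency bound

Let $W\ge1$. A finite family $\mathcal F$ of functions $\mathbb R^d\to[-1,1]$ is an *$(\alpha,W)$-dictionary for $P$* if it contains the constant $1$ and has the following property. Every $\{0,1\}$-valued function of $k$ halfspaces is within $\alpha$, in $L^1(P)$, of a linear combination of $\mathcal F$ whose coefficients have $\ell_1$-norm at most $W$.

For each action $a$, take the directions $\Psi_a=\{r_a\phi:\phi\in\mathcal F\}\cup\{1_{\mathsf g=a}\}$, and put
$$\nabla(g,\mathcal F)=\max_a\ \max_{\psi\in\Psi_a}\big|\mathbb E[\psi(x)(g_a(x)-c_a)]\big| .$$
This is half the largest derivative of $\mathcal E_{\rm sq}$ along these directions.

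**Theorem 1.** *Let $\epsilon,\delta\in(0,1]$ and $\alpha=\delta/(4K(K+1))$. For every distribution, every $g$, and every $(\alpha,W)$-dictionary $\mathcal F$ for $P_g$,*
$$\mathcal E_{\rm def}(\mathsf g)\le(1+\delta)\,\mathrm{OPT}+\frac\epsilon2+3KW\,\nabla(g,\mathcal F).$$

The proof is in Appendix A. The bound has no minimizability gap, and its last term can be estimated from data.

### 4.3 Constructing the features

**Theorem 2.** *Fix $R$, $k$ and $\alpha>0$. There are a constant $C$ and an algorithm with the following property. Given $N\ge\max\{d,B,2\}$ and samples from a $B$-covered distribution $P$, it runs in time $N^C$ and, with probability at least $1-2^{-N}$, returns an $(\alpha,N^C)$-dictionary for $P$. The features can be evaluated in time $N^C$.*

The proof is in Appendix B. Low-degree polynomials do not suffice, for two reasons: $P$ may be widely spread, and it may concentrate extremely close to a decision boundary.

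To control the spread, we play a game against a semidefinite relaxation of the unknown direction. Each point of the relaxation defines a norm. In that norm, polynomially many balls of constant radius cover most of $P$, so sample points can serve as centers. This gives a short list of clusterings such that every direction has bounded moments within the clusters of one of them. The mixture components are never identified.

To control the concentration, we add noise and estimate it by least squares. An entropy bound shows that the noise is predictable in only $O(\log N)$ directions. Stein's identity shows that these directions, with a few coordinates, account for all concentration at a given scale. An exchange argument then passes through all scales while keeping the dimension $O(\log N)$, where exhaustive search takes polynomial time.

### 4.4 Realizable $\mathcal H$-consistency and Bayes-consistency in polynomial time

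The algorithm starts from any $g_0$ and repeats three steps.

1. Build a dictionary $\mathcal F$ for $P_g$.
2. Estimate the derivatives defining $\nabla(g,\mathcal F)$, and stop if all are small.
3. Otherwise, step along a direction with a large derivative and clip $g$ to $[0,1]^K$.

**Theorem 3 (main result).** *Fix $K$, $k$, $R$ and $\delta\in(0,1]$. There is a constant $C$ such that the following holds for all $\epsilon,\beta\in(0,1/2)$ and every $\mathcal D$ whose marginal is $B$-covered. The algorithm uses $(dB\log(2/\beta)/\epsilon)^C$ examples, operations and evaluations of $g_0$. With probability at least $1-\beta$, it returns $g$ such that*
$$\mathcal E_{\rm def}(\mathsf g)\le(1+\delta)\,\mathrm{OPT}+\epsilon\qquad\text{and}\qquad\mathcal E_{\rm sq}(g)\le\mathcal E_{\rm sq}(g_0).$$
*The rule $\mathsf g$ can be evaluated within the same bound.*

The proof is in Appendix A. With $g_0$ constant, Theorem 3 solves realizable linear L2D in polynomial time for arbitrary experts. With $g_0$ a consistent regression estimate of $\bar c$, inequality (2) shows that the output is also Bayes-consistent. Taking $K=2$ and zero-one costs gives the following.

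**Corollary 4.** *For fixed $k$, $R$ and $\delta$, Boolean functions of $k$ halfspaces can be agnostically learned to error $(1+\delta)\mathrm{OPT}+\epsilon$ in time $\mathrm{poly}(d,B,1/\epsilon)$ under every $B$-covered distribution. In particular, intersections of two halfspaces are PAC learnable in polynomial time under these distributions.*

If the inputs carry no noise, the learner can add it. The resulting components are regular with parameter $2R$, so Theorem 3 applies to the smoothed benchmark of Chandrasekaran et al. (2024).

**Corollary 5.** *Suppose only that $\mathcal D_X$ is at most a sum of $B$ probability measures that are $R$-subgaussian. In time $\mathrm{poly}(d,B,1/\epsilon)$, one can learn a randomized rule with deferral loss at most*
$$(1+\delta)\inf_{\mathsf h\in\mathcal H_k}\mathbb E\big[c_{\mathsf h(x+G/R)}\big]+\epsilon .$$

## 5. Relationship with computational lower bounds

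There is evidence that the form of Theorem 3 is necessary.

First, the factor $1+\delta$ cannot be replaced by $1$ for efficient statistical query algorithms, even for one halfspace under a Gaussian (Diakonikolas, Kane, Pittas and Zarifis, 2021). Without any assumption on the inputs, (1) is hard under lattice assumptions (Tiegel, 2023).

Second, for statistical query algorithms the exponent must grow with the number of experts, even in the realizable case. Let $x$ be uniform on the cube and let $y$ be an independent fair bit. Let $s(x)$ count the positive coordinates of $x$ in an unknown set of size $n_e-1$. Expert $j\in\{0,\dots,n_e-1\}$ is correct exactly when $j\equiv s(x)\pmod 2$. The affine scores $2js(x)-j^2$ select expert $s(x)$ and have zero loss. Any rule of loss $1/4$ yields a predictor of the unknown parity with error $1/4$. This has statistical query complexity $d^{\Omega(n_e)}$ (Blum et al., 1994).

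## 6. Conclusion

For a fixed number of labels and experts, a convex surrogate with adaptive features gives realizable $\mathcal H$-consistency, a multiplicative agnostic guarantee and Bayes-consistency in polynomial time. The result holds for arbitrary costs and for unknown mixtures with polynomially many components. The learned rule is not linear, and the exponent of the running time is large.

## References

- Alman, Patel, Servedio (2026). Learning functions of halfspaces. arXiv:2603.08700.
- Awasthi, Mao, Mohri, Zhong (2022). $H$-consistency bounds for surrogate loss minimizers. ICML.
- Awerbuch, Kleinberg (2004). Adaptive routing with end-to-end feedback. STOC.
- Blum, Furst, Jackson, Kearns, Mansour, Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC.
- Chandrasekaran, Klivans, Kontonis, Meka, Stavropoulos (2024). Smoothed analysis for learning concepts with low intrinsic dimension. COLT.
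- Chandrasekaran, Klivans, Stavropoulos, Vasilyan (2026). A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube.
- Cortes, DeSalvo, Mohri (2016). Learning with rejection. ALT.
- Daniely (2015). A PTAS for agnostically learning halfspaces. COLT.
- Diakonikolas, Hopkins, Pensia, Tiegel (2025). SoS certifiability of subgaussian distributions and its algorithmic applications. STOC.
- Diakonikolas, Iakovidis, Kane, Ma (2026). Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
- Diakonikolas, Kane, Ma (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
- Diakonikolas, Kane, Pittas, Zarifis (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT.
- Esseen (1966). On the Kolmogorov–Rogozin inequality for the concentration function. Z. Wahrsch. Verw. Gebiete.
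- Gopalan, Hu, Kim, Reingold, Wieder (2023). Loss minimization through the lens of outcome indistinguishability. ITCS.
- Hébert-Johnson, Kim, Reingold, Rothblum (2018). Multicalibration. ICML.
- Impagliazzo, Moore, Russell (2014). An entropic proof of Chang's inequality. SIAM J. Discrete Math.
- Kane, Klivans, Meka (2013). Learning halfspaces under log-concave densities. COLT.
- Long, Servedio (2013). Consistency versus realizable $H$-consistency for multiclass classification. ICML.
- Lu (2026). Learning intersections of two halfspaces. arXiv:2612.19653.
- Madras, Pitassi, Zemel (2018). Predict responsibly. NeurIPS.
- Mao, Mohri, Zhong (2024). Realizable $H$-consistent and Bayes-consistent loss functions for learning to defer. arXiv:2407.13732.
- Mao, Mohri, Zhong (2025). Mastering multiple-expert routing. arXiv:2506.20650.
- Mozannar, Lang, Wei, Sattigeri, Das, Sontag (2023). Who should predict? arXiv:2301.06197.
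- Mozannar, Sontag (2020). Consistent estimators for learning to defer to an expert. ICML.
- Muroga (1971). *Threshold Logic and Its Applications.*
- *Near-optimal robust learning of halfspaces over the hypercube* (2026). arXiv:2612.31815.
- Pajor, Tomczak-Jaegermann (1986). Subspaces of small codimension of finite-dimensional Banach spaces. Proc. AMS.
- Rudelson, Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab.
- Tiegel (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT.
- Vempala (2010). Learning convex concepts from Gaussian distributions with PCA. FOCS.
- Verma, Nalisnick (2022). Calibrated learning to defer with one-vs-all classifiers. ICML.
- Vershynin (2018). *High-Dimensional Probability.*
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

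## Appendix A. Proofs of the consistency guarantees

**Proof of Theorem 1.** Write $\nabla=\nabla(g,\mathcal F)$. The directions $1_{\mathsf g=a}$ and $r_a$ give, respectively,
$$\mathcal E_{\rm def}(\mathsf g)\le\mathbb Em+K\nabla,\qquad \mathbb E\omega\le\epsilon+(K+1)\mathbb Em+K\nabla .$$
Fix $\mathsf h\in\mathcal H_k$ and replace each $1_{\mathsf h=a}$ in (3) by its dictionary approximation. Since $|r_a(g_a-\bar c_a)|\le\omega$,
$$\mathbb Em-\mathcal E_{\rm def}(\mathsf h)\le KW\nabla+K\alpha\,\mathbb E\omega\le KW\nabla+\frac\delta4\mathbb Em+\frac{\epsilon+K\nabla}8 .$$
Using $(1-\delta/4)^{-1}\le\min\{1+\delta,4/3\}$, we obtain
$$\mathcal E_{\rm def}(\mathsf g)\le(1+\delta)\mathcal E_{\rm def}(\mathsf h)+\frac\epsilon6+\Big(\frac43W+\frac76\Big)K\nabla .$$
Take the infimum over $\mathsf h$ and use $W\ge1$. ∎

**Proof of Theorem 3.** To sample $P_g$, draw $(x,c)$ and accept $x$ with probability
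$$\frac{\epsilon+m(x)+\sum_ar_a(x)c_a}{K+2}.$$
This probability is at least $\epsilon/(K+2)$, so $P_g$ is $\lceil(K+2)/\epsilon\rceil B$-covered. Apply Theorem 2 with the $\alpha$ of Theorem 1 and with $N$ a large constant multiple of $dB\log(2/\beta)/\epsilon$. This gives dictionaries with a common bound $W=N^{O(1)}$.

Put $\tau=\epsilon/(6KW)$. In each round, estimate all the expectations defining $\nabla$ to within $\tau/4$, using fresh examples. If every estimate is at most $3\tau/4$ in absolute value, then $\nabla\le\tau$, and Theorem 1 gives (1).

Otherwise we know $a$ and $\psi\in\pm\Psi_a$ with $\mathbb E[\psi(g_a-c_a)]\ge\tau/2$. Replace $g_a$ by $g_a-\tau\psi/2$, clipped to $[0,1]$. Since $|\psi|\le1$ and clipping cannot increase $|g_a-c_a|$, the surrogate risk falls by at least $\tau^2/4$. There are therefore at most $4K/\tau^2$ updates, and the total failure probability is $N^{O(1)}2^{-N}\le\beta$.

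An update at $x$ uses only the previous value $g(x)$ and one feature at $x$. The current predictor can thus be evaluated by replaying the updates. ∎

## Appendix B. Proof of Theorem 2

### B.1 Conventions and auxiliary results

We count arithmetic operations on reals and allow Gaussian sampling. We write $\mathrm{poly}$ for $N^{O(1)}$, and call a subspace *small* if its dimension is $O(\log N)$. Implicit constants may depend on $R$ and on the fixed parameters of each statement. **The named constants $C_0,C_1,C_2,\theta,\Lambda_0$ depend only on $R$.**

Every procedure runs in polynomial time and uses fresh samples. By repetition or larger samples, each random step fails with probability at most $2^{-2N}$. There are polynomially many steps, and we may assume that $N$ exceeds any given constant. We therefore argue on the event that all steps succeed. Conditioning $P$ on an explicit set of mass $1/\mathrm{poly}$ is done by rejection sampling, and it replaces $N$ by $\mathrm{poly}$.

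We use the following known results, in which $C$ and $c$ are absolute constants.

**(F1) Talagrand's comparison inequality** (Vershynin, 2018, Section 8.6). Let $X$ be $R$-subgaussian and let $V\subset\mathbb R^d$ be bounded and symmetric. With probability at least $1-2e^{-t^2}$,
$$\sup_{v\in V}v\cdot(X-\mathbb EX)\le CR\Big(\mathbb E\sup_{v\in V}v\cdot G+t\sup_{v\in V}|v|\Big).$$

**(F2) Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). For any norm, the Euclidean ball of radius $t$ is covered by $\exp(Ct^2(\mathbb E\|G\|)^2)$ unit balls of that norm.

**(F3) Small balls** (Rudelson and Vershynin, 2013). Let $X$ have independent, centered, $L$-subgaussian coordinates of variance one. For an orthogonal projection $\Pi$ of rank $s$ and any $z$,
$$\Pr\big(|\Pi X-z|<\sqrt s/2\big)\le2e^{-cs/L^4}.$$

**(F4) Esseen's inequality** (1966). For a real random variable $X$ and any $z$,
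$$\Pr(|X-z|\le2)\le C\int_0^1|\mathbb Ee^{itX}|\,dt .$$

**(F5) Nets.** Given a small subspace $E$, samples from any distribution, and a constant $\gamma>0$, we can list polynomially many halfspaces such that every halfspace with normal in $E$ differs from a listed one on mass at most $\gamma$. Indeed, by the VC theorem it suffices to realize every achievable labeling of $O(\log N)$ sample points. Each labeling is a linear program in $O(\log N)$ variables.

### B.2 Centers

A *center map* is a map $\pi:\mathbb R^d\to\mathbb R^d\cup\{\bot\}$ with finitely many values. Its *cells* are the nonempty sets $\pi^{-1}(z)$ with $z\ne\bot$.

**Lemma 6.** *Fix an even $q\ge2$ and $\gamma\in(0,1/2]$. We can compute center maps $\pi_1,\dots,\pi_M$, with $M\le\mathrm{poly}$ and each evaluable in polynomial time, such that:*

1. *$P(\pi_t=\bot)\le\gamma$, every cell has mass at least $1/\mathrm{poly}$, and $|x-\pi_t(x)|\le C_0\sqrt d$ on the cells;*
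2. *for every $v$, with $t$ uniform in $[M]$ and $x\sim P$, the variable $Z=1_{\pi_t(x)\ne\bot}\;v\cdot(x-\pi_t(x))$ satisfies*
$$\|Z\|_2\le C_0|v|,\qquad\|Z\|_q\le C_0\sqrt q\,|v|.$$

*Proof.* Let $\mathcal T_q$ be the set of symmetric tensors of order $q$ whose $d^{q/2}\times d^{q/2}$ flattening is positive semidefinite with trace one. This set is convex, lies in the Frobenius unit ball, and contains $v^{\otimes q}$ for every unit vector $v$.

For $A\in\mathcal T_q$, put $F_A(x)=\langle A,x^{\otimes q}\rangle\ge0$. Its second derivative along $y$ is $q(q-1)u^\top Au\ge0$, where $u=x^{\otimes(q/2-1)}\otimes y$. So $F_A$ is convex, even and homogeneous, and $F_A^{1/q}$ is a seminorm. Wick's formula and symmetry give $\mathbb EF_A(G)=(q-1)!!\le q^{q/2}$. Hence, for $A'\in\mathcal T_2$ and $A\in\mathcal T_q$, the norm
$$\|x\|=\frac{|x|}{\sqrt d}+F_{A'}(x)^{1/2}+\frac{F_A(x)^{1/q}}{\sqrt q}$$
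satisfies $\mathbb E\|G\|\le3$.

*A center map for one norm.* Let $\mathbb B$ be the unit ball of this norm, $\mathbb B_2$ the Euclidean unit ball, and $\Delta=\log(6B/\gamma)$. The polar of $\mathbb B+\sqrt\Delta\,\mathbb B_2$ has Gaussian width at most $3$ and radius at most $\Delta^{-1/2}$. Apply (F1) to it with $t=\sqrt\Delta$. There is $r=O(R)$, with $r\ge1$, such that each $\mu_i$ gives mass at least $1-2e^{-\Delta}$ to a translate of $r(\mathbb B+\sqrt\Delta\,\mathbb B_2)$. By (F2), this set is covered by $e^{O(\Delta)}$ translates of $2r\mathbb B$. Thus polynomially many balls of radius $2r$ cover all but $\gamma/3$ of $P$.

Draw polynomially many *anchors* from $P$, so that the balls containing no anchor have total mass at most $\gamma/3$. Let $\pi(x)$ be the first anchor within $\|\cdot\|$-distance $4r$ of $x$, or $\bot$ if there is none. Estimate the cell masses and send the light cells to $\bot$. We can do this so that at most $\gamma/3$ of the mass is lost and all remaining cells have mass at least $1/\mathrm{poly}$. Property 1 holds with $C_0=5r$. On every cell,
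$$F_{A'}(x-\pi(x))\le(4r)^2,\qquad F_A(x-\pi(x))\le(4r\sqrt q)^q .$$

*All directions.* Run projected online gradient ascent on $\mathcal T_2$ and on $\mathcal T_q$ (Zinkevich, 2003). The projections are semidefinite programs, and inverse-polynomial accuracy suffices. In round $t$, construct $\pi_t$ for the current pair $(A'_t,A_t)$. The payoff on $\mathcal T_q$ is the inner product with an estimate of
$$S_t=\mathbb E\big[1_{\pi_t\ne\bot}(x-\pi_t(x))^{\otimes q}\big],$$
accurate to $1/4$ in Frobenius norm. These tensors have polynomial norm, so the average regret is at most $1/2$ after polynomially many rounds. For every unit vector $v$,
$$\frac1M\sum_t\langle v^{\otimes q},S_t\rangle\le\frac1M\sum_t\langle A_t,S_t\rangle+1\le(4r\sqrt q)^q+1\le(C_0\sqrt q)^q .$$
The same argument on $\mathcal T_2$ gives the bound $(4r)^2+1\le C_0^2$. ∎

**The pair law.** Draw $t$ uniformly and $x\sim P$, conditioned on $\pi_t(x)\ne\bot$. Then draw $x'$ independently from $P$ conditioned on the same cell. Let $\nu$ be the law of $(x,x')$, and put $\xi=x-x'$.

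We can sample $\nu$ in polynomial time. Both of its marginals are at most $2P$, and $|\xi|\le2C_0\sqrt d$. With $\mu=\frac1B\sum_i\mu_i$ and $C_1=3C_0$, Lemma 6 gives
$$\nu\le\mathrm{poly}\cdot(\mu\otimes P),\qquad\|v\cdot\xi\|_2\le C_1|v|,\qquad\|v\cdot\xi\|_q\le C_1\sqrt q\,|v| . \tag{4}$$
Like each $\mu_i$, the mixture $\mu$ arises by applying the Gaussian or Boolean noise to a latent vector $x^\circ$. In the next three lemmas, $q$ is assumed to exceed a constant that depends only on $R$ and the stated parameters.

### B.3 Large Fourier coefficients

**Lemma 7.** *Fix $\Lambda\ge1$ and $\kappa,p_0\in(0,1]$. Let $\nu'$ be $\nu$ conditioned on an explicit event of probability at least $p_0$. We can compute a small subspace $U$ such that*
$$|v|\le\Lambda,\quad\|v\|_\infty\le\frac1{3\Lambda},\quad|\mathbb E_{\nu'}e^{iv\cdot\xi}|\ge\kappa\quad\Longrightarrow\quad\operatorname{dist}(v,U)\le\frac{50R}\kappa .$$

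*Proof.* Put $\tau=\kappa/(2\Lambda)$ and generate a noisy copy $y=x+\tau\eta$ as follows.

- In the Gaussian case, $\eta$ is a fresh standard Gaussian vector.
- In the Boolean case, put $\lambda=(1+\tau^2)^{-1/2}$. Flip each coordinate of $x$ with probability $(1-\lambda)/2$, and divide the result by $\lambda$ to obtain $y$.

In both cases, given $(x,x')$, the $\eta_j$ are independent and centered, with variance one and $\mathbb E|\eta_j|^3\le3/\tau$. The vector $\tau\eta$ is conditionally $2$-subgaussian.

*Step 1: the noise is predictable in few directions.* Consider the reference experiment $x^\circ\to x\to y$, with $x\sim\mu$ and an independent $x'\sim P$. Denote its expectation by $\mathbb E_0$. Write $\eta=b+b'$, where $b=\mathbb E_0[\eta\mid x^\circ,y]$.

Given $x^\circ$, the coordinates of $b$ are independent and centered. In the Gaussian case, they are Gaussian with variance $\tau^2/(R^{-2}+\tau^2)\le R^2\tau^2$. In the Boolean case, the posterior odds that the new noise flipped coordinate $j$ are at most
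$$2R\,\frac{1-\lambda}{1+\lambda}\le R\tau^2 .$$
Since $1/\lambda-1\le\tau^2/2$, this gives $|b_j|\le3R\tau$. So in both cases $b$ is centered and $3R\tau$-subgaussian. Given $(x^\circ,y,x')$, the vector $b'=-(x-\mathbb E_0[x\mid x^\circ,y])/\tau$ has independent centered coordinates and is $(1/\tau)$-subgaussian.

Reweight the reference experiment by $d\nu'/d(\mu\otimes P)$, and let $\mathbb E$ denote the resulting expectation. Then $(x,x',y)$ has the law that we sample. By (4), the weight is at most $e^\Delta$ with $\Delta=O(\log N)$. Jensen's inequality gives, for any random variable $Z$,
$$\mathbb EZ\le\Delta+\log\mathbb E_0e^Z . \tag{5}$$

Let $\Pi$ be an orthogonal projection of rank $s$. Averaging the subgaussian bound over a Gaussian direction gives $\mathbb E_0\exp(|\Pi b|^2/(36R^2\tau^2))\le2^{s/2}$. By (5),
$$\mathbb E|\Pi b|^2\le36R^2\tau^2(\Delta+s).$$
Next let $\bar b=\mathbb E[b'\mid y,x']$ and $Z=\tau^2\bar b\cdot b'-\tau^2|\bar b|^2/2$. Then $\mathbb E_0e^Z\le1$, so (5) gives $\mathbb E|\bar b|^2\le2\Delta/\tau^2$. Together,
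$$\mathbb E\big|\Pi\,\mathbb E[\eta\mid y,x']\big|^2\le72R^2\tau^2s+O(\log N). \tag{6}$$

*Step 2: least squares.* Let $\varphi$ be the concatenation of the tensors $(y-x')^{\otimes j}$ for $0\le j<q/2$. Define
$$\Sigma=\mathbb E\varphi\varphi^\top+e^{-2\Lambda}I,\qquad\Gamma=\mathbb E\eta\varphi^\top,\qquad J=\Gamma\Sigma^{-1}\Gamma^\top .$$
For every $\zeta$, Cauchy–Schwarz gives
$$\zeta^\top J\zeta=\max_{a\ne0}\frac{\mathbb E[(\zeta\cdot\eta)(a\cdot\varphi)]^2}{a^\top\Sigma a}\le\mathbb E\big(\zeta\cdot\mathbb E[\eta\mid y,x']\big)^2 . \tag{7}$$
The entries being averaged have polynomial variance, and $\Sigma\succeq e^{-2\Lambda}I$. We can therefore estimate $J$ to within $R^2\tau^2$ in operator norm. Let $U$ be spanned by the eigenvectors of the estimate with eigenvalue at least $101R^2\tau^2$.

The trace of $J$ on $U$ is at least $100R^2\tau^2\dim U$. By (6) and (7), $U$ is small. Every unit vector $\zeta\perp U$ has $\zeta^\top J\zeta\le102R^2\tau^2$.

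*Step 3: Stein's identity.* Let $v$ be as in the statement, and put $\chi=e^{iv\cdot(y-x')}=e^{iv\cdot(\xi+\tau\eta)}$. Its Taylor polynomial of degree less than $q/2$ is $a\cdot\varphi$, with complex coefficients satisfying $|a|^2\le e^{2\Lambda}$. By (4), for a constant $C'$ depending only on $R$,
$$\mathbb E|\chi-a\cdot\varphi|^2\le\frac{(C'\Lambda\sqrt q)^q}{p_0\,((q/2)!)^2}.$$
The right side tends to zero as $q$ grows, so we may assume it is at most $\tau^2$. Then $a^*\Sigma a\le5$. For a unit vector $\zeta\perp U$,
$$|\mathbb E[(\zeta\cdot\eta)\chi]|\le\sqrt{5\cdot102}\,R\tau+\tau\le24R\tau .$$

Conditionally on $(x,x')$, Taylor's formula gives
$$\big|\mathbb E[\eta_je^{i\tau v_j\eta_j}]-i\tau v_j\,\mathbb E[e^{i\tau v_j\eta_j}]\big|\le\tau^2v_j^2\big(\tfrac12\mathbb E|\eta_j|^3+1\big)\le3\tau v_j^2 .$$
By conditional independence of the coordinates,
$$\big|\mathbb E[(\zeta\cdot\eta)\chi]-i\tau(\zeta\cdot v)\,\mathbb E\chi\big|\le3\tau\|v\|_\infty|v|\le\tau .$$
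Finally, $|\mathbb E\chi|\ge\kappa-\tau\Lambda=\kappa/2$. Hence $|\zeta\cdot v|\le50R/\kappa$ for every unit $\zeta\perp U$. ∎

### B.4 Improving an approximate normal

The radius in the conclusion of the next lemma does not depend on $\Lambda$. This is what allows us to pass from one scale to the next.

**Lemma 8.** *Fix $\Lambda\ge1$ and $\kappa\in(0,1]$. Given a small subspace $E$, we can list polynomially many small subspaces with the following property. If $\operatorname{dist}(w,E)\le\Lambda$ and $\nu(|w\cdot\xi|\le1)\ge\kappa$, then some listed $E'$ satisfies $\operatorname{dist}(w,E')\le C_2/\kappa^2$.*

*Proof.* Put $L=\lceil2C_1\Lambda/\sqrt\kappa\rceil+2$ and $\kappa'=\kappa/(4C)$, with $C\ge1$ from (F4). For each $S\subseteq[d]$ of size at most $9\Lambda^4$, let $E_S=E+\mathbb R^S$. Use (F5) to build a net for $E_S$, under the law of $\xi$, with accuracy $\kappa/(32L)$.

Estimate the masses of all intersections $A$ of two net halfspaces. Keep all those of mass at least $\kappa/(16L)$, and none of mass below $\kappa/(32L)$. For each kept $A$, apply Lemma 7 to $\nu(\cdot\mid A)$ with parameters $\Lambda$ and $\kappa'$. List the subspace $E_S+U$.

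Now let $w$ satisfy the hypotheses. Write $w=e+u$ with $e\in E$ and $|u|\le\Lambda$. Move the coordinates of $u$ that exceed $1/(3\Lambda)$ in absolute value into $e$. Then $e\in E_S$ for one of the sets $S$, and $\|u\|_\infty\le1/(3\Lambda)$.

For integers $-L\le j<L$, put
$$I_j=\{j\le e\cdot\xi<j+1\},\qquad H_j=\{|u\cdot\xi+j|\le2\}.$$
By (4) and Chebyshev's inequality, $|u\cdot\xi|\le L-2$ except with probability $\kappa/4$. Hence $\sum_j\nu(I_j\cap H_j)\ge3\kappa/4$, and some $j$ satisfies
$$\nu(I_j\cap H_j)-\frac\kappa2\,\nu(I_j)\ge\frac\kappa{8L}.$$
Some intersection $A$ differs from $I_j$ on mass at most $\kappa/(16L)$. It satisfies the same inequality with right side $\kappa/(16L)$. So $A$ was kept, and $\nu(H_j\mid A)\ge\kappa/2$.

By (F4), $\int_0^1|\mathbb E[e^{itu\cdot\xi}\mid A]|\,dt\ge2\kappa'$. The integrand is therefore at least $\kappa'$ at some $t\in[\kappa',1]$. Lemma 7, applied to $v=tu$, gives $\operatorname{dist}(u,U)\le50R/\kappa'^2$. ∎

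### B.5 Directions of strong concentration

**Lemma 9.** *There are constants $\theta\in(0,1/20]$ and $\Lambda_0\ge1$ with the following property. Given $1\le T\le2^{\mathrm{poly}}$, we can compute a small subspace $E$ such that*
$$|w|\le T,\quad\nu(|w\cdot\xi|\le1)\ge1-\theta\quad\Longrightarrow\quad\operatorname{dist}(w,E)\le\Lambda_0 .$$

*Proof.* Call $w$ *thin* if $\nu(|w\cdot\xi|\le1)\ge1-5\theta$.

*Claim.* For a suitable $\theta$ and some $s=O(\log N)$, any $s$ thin vectors include one within distance $5R$ of the span of the others.

Suppose that $w_1,\dots,w_s$ violate the claim. By Markov's inequality, with probability at least $1/2$, at most $10\theta s$ of the inequalities $|w_i\cdot\xi|\le1$ fail. So there is a fixed set $I$, with $|I|\ge s/2$, whose inequalities all hold with probability at least $\frac12e^{-H(10\theta)s}$. Here $H$ is the binary entropy in nats.

Let $\sigma_j$ be the singular values of the matrix with rows $w_i$, $i\in I$. Taking the trace of the inverse Gram matrix gives
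$$\sum_j\sigma_j^{-2}=\sum_{i\in I}\operatorname{dist}\big(w_i,\operatorname{span}\{w_l:l\in I\setminus\{i\}\}\big)^{-2}\le\frac{|I|}{25R^2}.$$
Thus $s'\ge|I|/2$ of the singular values satisfy $\sigma_j^2\ge25R^2/2$. Let $\Pi$ project onto the corresponding right singular vectors. The inequalities indexed by $I$ imply $|\Pi\xi|\le2\sqrt{s'}/(5R)$.

Under $\mu\otimes P$, given $x^\circ$ and $x'$, the coordinates of $x$ are independent and $1$-subgaussian, with a common standard deviation of at least $1/R$. By (F3), (4) and $s'\ge s/4$,
$$\tfrac12e^{-H(10\theta)s}\le\mathrm{poly}\cdot e^{-cs/(4R^4)} .$$
Choose $\theta$ with $H(10\theta)\le c/(8R^4)$. The inequality then fails for some $s=O(\log N)$, which proves the claim.

*The procedure.* Put
$$\rho_1=4C_2,\qquad L_1=1+\frac{C_1\rho_1}{\sqrt\theta},\qquad\Lambda_0=\rho_1+10RL_1 .$$
Maintain an independent set $\mathcal W$ of thin vectors, initially empty, and let $E$ be its span. In each round, apply Lemma 8 to $E$ with $\Lambda=\Lambda_0$ and $\kappa=1/2$. Search each listed $E'$ as follows.

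Draw $O(\log N)$ samples $\xi_l$. By the VC theorem, with probability at least $1/2$, every slab with normal in $E'$ has empirical mass within $\theta$ of its true mass. Repeat the search $2N$ times, so that one sample has this property. For each subset containing at least a $1-3\theta$ fraction of the sample, form the polytope of all $w\in E'$ such that:

- $|w\cdot\xi_l|\le1$ for every $\xi_l$ in the subset;
- the coordinates of $w$ in a fixed orthonormal basis of $E'$ lie in $[-T,T]$.

These polytopes have polynomially many vertices in total. For each vertex $w$, estimate $\nu(|w\cdot\xi|\le1)$ to within $\theta/2$. Accept the vertex if the estimate is at least $1-9\theta/2$ and $\operatorname{dist}(w,E)\ge10R$. Accepted vertices are thin.

If no vertex is accepted, return $E$. Otherwise, add one accepted vertex to $\mathcal W$. If now $|\mathcal W|=s$, use the claim to remove a vector within $5R$ of the span of the others.

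*Termination.* Consider the volume of the parallelepiped spanned by $\mathcal W$, which is initially $1$. An insertion multiplies it by at least $10R$, and a removal divides it by at most $5R$. So it at least doubles in each round. It never exceeds $(T\sqrt d)^s$, so there are polynomially many rounds. Throughout, $\dim E\le s$.

*Correctness.* Suppose that $w$ violates the conclusion for the current $E$. Scale $w$ down until $\operatorname{dist}(w,E)=\Lambda_0$, which preserves both hypotheses. By Lemma 8, the projection $e'$ of $w$ onto some listed $E'$ satisfies $|w-e'|\le\rho_1$. Put $w'=e'/L_1$. Chebyshev's inequality and the choice of $\Lambda_0$ give
$$\nu(|w'\cdot\xi|\le1)\ge1-2\theta,\qquad\operatorname{dist}(w',E)\ge10R,\qquad|w'|\le T .$$
For the good sample, $w'$ therefore lies in one of the polytopes. Since $\operatorname{dist}(\cdot,E)$ is convex, some vertex of that polytope is at distance at least $10R$ from $E$. Its slab has true mass at least $1-4\theta$, so it is accepted. The procedure thus does not stop at this $E$. ∎

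### B.6 Approximating one halfspace

Let $\mathcal A$ be a family of sets. A function $f:\mathbb R^d\to[0,1]$ is *$(\mathcal A,\Lambda)$-simple* if it vanishes outside a union of pairwise disjoint members of $\mathcal A$, and on each of these members has the form
$$\sum_{j\le\Lambda}a_je^{iv_j\cdot x},\qquad|a_j|,|v_j|\le\Lambda .$$
The coefficients and frequencies may differ between members.

**Lemma 10.** *For each $\alpha>0$ there is a constant $\Lambda$ with the following property. Given samples from a $B$-covered $P$, we can compute a polynomial-size family $\mathcal A$ of polynomial-time recognizable sets such that every halfspace indicator is within $\alpha$, in $L^1(P)$, of an $(\mathcal A,\Lambda)$-simple function.*

*Proof.* For $\alpha\ge1$, the zero function suffices. We derive the statement for $\alpha<1$ from the statement for $\alpha'=\min\{1,\alpha/(1-\theta/16)\}$. The recursion has constant depth, so the total time is polynomial.

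*Construction.* Put $\kappa=\theta\alpha/128$, and choose a constant $\rho\in(0,1/2]$ with
$$\frac{32C_2\rho}{\kappa^4}\le\frac{\sqrt\kappa}{8C_0}. \tag{8}$$
Apply Lemma 6 with $\gamma=\kappa/2$, and with $q$ large enough for the next two calls. This is not circular, because their parameters do not depend on $q$. Apply Lemma 9 with a sufficiently large $T=2^{\mathrm{poly}}$ to obtain $E$. Apply Lemma 8 to $E$ with parameters $\Lambda_0/(2\rho)$ and $\kappa^2/4$, and add $E$ itself to the resulting list.

Put $L=C_0\Lambda_0/\sqrt\kappa$. Fix a grid of spacing $\rho/4$ that lies in $[-L-2,L+2]$ and spans $[-L-1,L+1]$. Let $n_0\ge2$ be its size. For each cell and each listed subspace, build a net of accuracy $\kappa/n_0$ under $P$ conditioned on that cell.

A *piece* is the intersection of a cell with at most $n_0$ of its net halfspaces or their complements. Put $\mathbb R^d$ and all pieces in $\mathcal A$. Recurse with accuracy $\alpha'$ on $P(\cdot\mid A)$ for every piece $A$ of relative mass at least $\kappa$ in its cell, and for none of relative mass below $\kappa/2$. Intersect the returned sets with $A$ and add them to $\mathcal A$.

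*Normalization.* Let the halfspace be given by the sign of $\ell(x)=w\cdot x-t_0$. Constant indicators are simple, so assume $w\ne0$. We can arrange that $|w|\le T$ and $P(|\ell|<1)\le1/2$.

- In the Boolean case, use integer weights of size $2^{O(d\log d)}$ with $\ell\ne0$ on the cube (Muroga, 1971).
- In the Gaussian case, scale to $|w|=T$. The density of $\ell$ is then at most $BR/T$.

Let $t_1\ge1$ be the least number with $P(|\ell|\le t_1)\ge1-\theta/8$, and divide $\ell$ by $2t_1$. Now $|w|\le T$ and
$$P(|\ell|<1/2)\le1-\theta/8\le P(|\ell|\le1/2). \tag{9}$$
Both marginals of $\nu$ are at most $2P$, so $\nu(|w\cdot\xi|\le1)\ge1-\theta/2$. Lemma 9 gives $\operatorname{dist}(w,E)\le\Lambda_0$.

In each case below, we write $w=e+u$ with $e$ in a listed subspace. By Lemma 6, some center map $\pi$ satisfies
$$\mathbb E_P\big[1_{\pi\ne\bot}\,(u\cdot(x-\pi(x)))^2\big]\le C_0^2|u|^2. \tag{10}$$
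On its cell with center $z$, we have $\ell=Y+u\cdot(x-z)$, where $Y$ is affine with normal $e$. We set $f=0$ on $\{\pi=\bot\}$, which costs at most $\kappa/2$.

**Case I: $P(|\ell|\le\rho)\le\kappa$.** Take $e\in E$ and $|u|\le\Lambda_0$. By (10), $|u\cdot(x-z)|\le L$ outside a set of mass $\kappa$. In each cell, replace the halfspaces $\{Y>s\}$, for $s$ in the grid, by their net approximations. All replacements are correct outside a further set of mass $\kappa$.

By Fejér's theorem, there is a fixed trigonometric polynomial $\psi:\mathbb R\to[0,1]$ that is within $\kappa$ of $1_{t>0}$ whenever $\rho/2\le|t|\le2L+2$. Define $f$ on each resulting piece according to what its sign pattern indicates:

- $f=1$ if $Y$ is above the grid;
- $f=\psi(s+u\cdot(x-z))$ if $Y$ lies between consecutive grid points $s$ and $s+\rho/4$;
- $f=0$ otherwise.

This function is simple. Consider a point outside the exceptional sets with $|\ell|>\rho$. If $Y$ is above or below the grid, then $\ell$ has the sign of $Y$. Otherwise, $s+u\cdot(x-z)$ has the sign of $\ell$ and absolute value in $[\rho/2,2L+2]$. In both situations $f$ is within $\kappa$ of the indicator. The total error is at most $5\kappa\le\alpha$.

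**Case II: $P(|\ell|\le\rho)>\kappa$.** Here $\nu(|\ell(x)|\le\rho)\ge\kappa-\gamma=\kappa/2$. Given their cell, $x$ and $x'$ are independent and identically distributed. Jensen's inequality therefore gives
$$\nu(|w\cdot\xi|\le2\rho)\ge\kappa^2/4 .$$
Apply the guarantee of Lemma 8 to $w/(2\rho)$. By (8), we can take $e$ in a listed subspace with $|u|\le\sqrt\kappa/(8C_0)$. By (10), $|u\cdot(x-z)|\le1/8$ outside a set of mass $\kappa$.

In each cell, replace $\{Y>1/4\}$ and $\{Y<-1/4\}$ by their net approximations, which errs on total mass at most $\kappa$. Call the piece lying in neither approximation the *middle piece*. Set $f=1$ on the piece lying only in the first approximation, and $f=0$ on the other two non-middle pieces. These values are correct outside the exceptional sets.

Outside the exceptional sets, the middle pieces satisfy $|\ell|\le3/8$. By (9), their total mass is at most $1-\theta/8+2\kappa$. On each middle piece, use the recursive approximation if one was computed, and zero otherwise. The latter pieces have total mass at most $\kappa$. The resulting function is simple, and its error is at most
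$$(1-\theta/8)\alpha'+6\kappa\le(1-\theta/16)\alpha+6\kappa\le\alpha .\qquad∎$$

### B.7 Completing the proof

Put $\alpha_1=\alpha/(2^k(k+2))$, and apply Lemma 10 with accuracy $\alpha_1$. Let $\mathcal A'$ consist of all intersections of $k$ members of $\mathcal A$.

A Boolean function of $k$ halfspaces is a sum of at most $2^k$ products of $k$ halfspace indicators. Simple functions take values in $[0,1]$, so each such product is within $k\alpha_1$ of a product of $k$ simple functions. The latter is $(\mathcal A',\Lambda')$-simple for a constant $\Lambda'$. It remains to approximate every $(\mathcal A',\Lambda')$-simple function to within $2\alpha_1$.

Estimate the masses of the members of $\mathcal A'$. Discard members of total mass at most $\alpha_1$, so that those remaining have mass at least $1/\mathrm{poly}$. For each remaining $A$, apply Lemma 6 to $P(\cdot\mid A)$, with constants $\gamma$ and $q$ chosen below. Let $\mathcal F$ consist of the constant $1$ and all functions
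$$1_A(x)\;1_{\pi_t(x)=z}\;\prod_{l=1}^{j}\frac{(x-z)_{i_l}}{C_0\sqrt d},\qquad z\ne\bot,\quad0\le j<q,\quad i_1,\dots,i_j\in[d].$$
There are polynomially many of these functions, and they take values in $[-1,1]$.

Fix $A$ and a frequency $v$ with $|v|\le\Lambda'$. Choose a center map $\pi_t$ whose $q$-th moment in direction $v$ is at most the average over $t$. On the cell with center $z$, write $e^{iv\cdot x}=e^{iv\cdot z}e^{iv\cdot(x-z)}$, and expand the second factor to degree $q-1$. The error in $L^1(P(\cdot\mid A))$ is at most
$$\gamma+\frac{(C_0\Lambda'\sqrt q)^q}{q!}.$$
Choose $\gamma$ and $q$ so that this is at most $\alpha_1/\Lambda'^2$.

Sum these expansions over the at most $\Lambda'$ terms and over the disjoint sets $A$, and take real parts. The result is a linear combination of $\mathcal F$ whose coefficients have polynomial $\ell_1$-norm. Including the discarded sets, its error is at most $2\alpha_1$. The total error is at most $2^k(k+2)\alpha_1=\alpha$, which proves Theorem 2. ∎

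## Appendix C. Future work

Theorem 3 treats the noise level and the subgaussian scale as constants. It therefore does not cover mixtures with arbitrarily ill-conditioned components or very sparse binary features. Polynomial scoring functions are another natural target. Removing the distributional assumption in the realizable case would give a polynomial-time algorithm for intersections of two halfspaces, which remains open.
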